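# Which Kernels Can Linear Constraints Induce?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A support constraint machine regularizes each task with the same plain kernel and couples the tasks only through constraints. If the constraints are linear, holonomic or pointwise, and hard or quadratically penalized, the machine is equivalent to a kernel machine with a new kernel. We determine which kernels arise in this way, allowing auxiliary tasks, arbitrary positive task weights, and approximation on finite sets of inputs. For a radial plain kernel with positive continuous spectral density, a matrix-valued kernel arises if and only if it inherits all the contractive matrix multipliers of the plain kernel. Consequently, the Gaussian yields every kernel, whereas the rotationally symmetric Sobolev regularizers of finite order do not. For the Gaussian, we find the exact number of tasks needed to approximate all scalar Gram matrices on $m\ge2$ given points: it is $\lfloor m/2\rfloor$ on the line, and one in every higher dimension. We also find the best exponential rate of decay of correlations that holds under all such constraints. For the Matérn operator $(1-\sigma^2\Delta)^k$, $k>d/2$, it is $\sigma^{-1}\sin(\pi/2k)$.

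**Keywords:** learning from constraints, constraint-induced kernels, Fredholm kernels, multi-task learning, multipliers.

## 1. Introduction

### 1.1 Motivations

Multi-task kernel methods describe the dependencies among tasks by a matrix-valued kernel (Micchelli and Pontil (2005)). The support constraint machines of Gnecco et al. (2015) follow a different plan. Each task is regularized separately by one operator $L$, whose Green function $g$ is the *plain kernel*. All dependencies are left to the constraints and to the resulting *constraint-induced kernels* (see Section 1.6 therein). Examples are the *Fredholm kernels*, which come from soft quadratic constraints with uniform belief.

This paper asks how much of kernel design can be delegated to constraints. A holonomic constraint relates the values of the tasks at the same input, whereas a kernel relates different inputs. Any interaction between two inputs must therefore pass through $g$, and one might expect the induced kernels to resemble it. For the Gaussian this expectation fails completely. For operators of finite order it holds in a form that can be made exact.

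### 1.2 Overview of the main results

We consider linear constraints, for which there is an induced kernel that does not depend on the supervised examples. Some tasks are *visible* and receive supervision; the others are *auxiliary*. A kernel is *attainable* if its Gram matrix on each finite set is a limit of Gram matrices of induced kernels. The task weights may vary along the limit. Under the assumptions on $g$ in Section 2, we prove the following.

- A kernel is attainable if and only if every contractive matrix multiplier of $g$ is contractive for it (Theorem 4).
- All kernels are attainable if and only if $g$ has only constant multipliers. For a non-increasing spectral density $s(|\xi|)$, this means $\inf_t s(t+1)/s(t)=0$ (Corollary 5).
- For the Gaussian on the line, approximating all scalar Gram matrices on $m\ge2$ points takes exactly $\lfloor m/2\rfloor$ tasks. In dimension $d\ge2$ no auxiliary task is needed. In particular, on a finite set every scalar kernel is then a limit of Fredholm kernels with non-uniform belief (Theorem 6).
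- The correlations of attainable scalar kernels are at most $1/\cosh(\eta^\star|x-y|)$, where $\eta^\star\ge0$ depends only on $g$. Two tasks and one constraint show that the exponent is optimal (Theorem 7). We compute it for Matérn operators and, asymptotically, for the truncations of the Gaussian operator (Corollary 8).

### 1.3 Related literature

The passage from given constraints to a kernel has been studied for differential constraints (Jidling et al. (2017); Lange-Hegermann (2018); Doumèche et al. (2024)), sum constraints (Pilar et al. (2022)), and pointwise subspace constraints (Beckers et al. (2026)). Cai et al. (2024) estimate the posterior covariance of the Gaussian kernel for given designs. To our knowledge, the set of all induced kernels and the number of tasks they require have not been determined. The question is similar in spirit to closure problems in homogenization (Camar-Eddine and Seppecher (2003)).

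The closest mathematical antecedents are in operator theory. McCullough and Trent (2000) describe the multiplier-invariant subspaces for complete Pick kernels. Theorem 4 rests on the dilation ideas of Sarason (1965) and Arveson (1969), and its Step 3 adapts the proof of Paulsen's similarity theorem (Paulsen (2002), Theorem 9.1). The absence of non-constant multipliers for the Gaussian is classical.

The proof of Theorem 6 is independent of Theorem 4. It borrows displacement structure from matrix theory (Kailath and Sayed (1995)) and networks of copy and check nodes from coding theory (Forney (2001)). Lemma 12 is related to the polynomial flat limit of Driscoll and Fornberg (2002), although here the length scale is fixed. The upper bounds in Section 4.2 are a form of the method of Combes and Thomas (1973).

Section 2 gives the definitions and Section 3 the characterization. Section 4 treats the Gaussian and the operators of finite order. Section 5 lists open issues, and the Appendix contains the technical lemmas.

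## 2. Linear machines and their kernels

A prime denotes transposition and $\iota$ the imaginary unit. Throughout,
$$g(x)=(2\pi)^{-d}\int_{\mathbb R^d}\hat g(\xi)e^{\iota\xi\cdot x}d\xi,$$
where $\hat g$ is radial, continuous, positive, and integrable. The real Reproducing Kernel Hilbert Space (RKHS) of $g(x-y)$ is denoted by $H$. Its norm is given by $\|f\|^2=(2\pi)^{-d}\int|\hat f|^2/\hat g$. The Gram matrix $G_F$ of $g$ on a finite set $F$ is invertible, and $H$ is dense in $C(S)$ for every compact $S$.

A *finite-order operator* is $L=\sum_{\kappa=0}^k\rho_\kappa(-\Delta)^\kappa$, with $\rho_\kappa\ge0$, $\rho_0,\rho_k>0$, and $k>d/2$. Its plain kernel has $\hat g=1/p$, where $p(\xi)=\sum_\kappa\rho_\kappa(\xi\cdot\xi)^\kappa$.

**Definition 1** [LINEAR MACHINE] *A* machine *with tasks $f=(f_1,\dots,f_n)\in H^n$ consists of:*

- *weights $\gamma_1,\dots,\gamma_n>0$;*
- *hard constraints $f(x)\in E(x)$, where $E(x)$ is a linear subspace of $\mathbb R^n$ for each $x$;*
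- *finitely many soft constraints $a_i(x)'f(x)=0$, with $a_i$ Borel, each with a non-negative Borel measure $\beta_i$ as its belief.*

*Its energy is*
$$J(f):=\sum_j\gamma_j\|f_j\|^2+\sum_i\int\big(a_i(x)'f(x)\big)^2d\beta_i(x)$$
*if the hard constraints hold, and $+\infty$ otherwise. The first $r$ tasks, denoted by $u$, are visible.*

By Fatou's lemma, $\{J<\infty\}$ is complete in the norm $\sqrt J$, so it is an RKHS.

**Definition 2** [INDUCED AND ATTAINABLE KERNELS] *The kernel* induced *by a machine is the leading $r\times r$ block of the reproducing kernel of $\{J<\infty\}$. A positive semi-definite $r\times r$ kernel is* attainable *if, for every finite $F$, its Gram matrix on $F$ is a limit of Gram matrices of induced kernels.*

If $K$ is induced, then $\|u\|_K^2$ is the minimum of $J$ over the auxiliary tasks (Aronszajn (1950)). Hence, for any loss on $u$, learning with the constraints is the same as learning with $K$. The Gram matrix $K_F$ satisfies
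$$c'K_Fc=\sup_f\big\{2c'u|_F-J(f)\big\}.\tag{1}$$
In particular, if $v\mapsto\min\{J(f):u|_F=v\}$ is a finite quadratic form, its matrix is $K_F^{-1}$.

**Definition 3** [CONTRACTIVE MULTIPLIER] *A function $\Phi:\mathbb R^d\to\mathbb R^{q\times q}$ is* contractive for *a kernel $K$ if the kernel*
$$\big(I-\Phi(x)\Phi(y)'\big)\otimes K(x,y)\tag{2}$$
*is positive semi-definite.*

Equivalently, multiplication by $\Phi$ is a contraction on the direct sum of $q$ copies of the RKHS of $K$ (Paulsen and Raghupathi (2016), Chapters 5 and 6). If $\Phi$ is contractive for $g$, then $\|\Phi(x)\|\le1$ for every $x$.

## 3. Characterization of the attainable kernels

### 3.1 The multiplier test

**Theorem 4** [ATTAINABLE KERNELS] *A positive semi-definite $r\times r$ kernel $K$ is attainable if and only if, for every $q$, each $q\times q$ function that is contractive for $g$ is contractive for $K$. In that case, hard constraints at finitely many points suffice.*

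**Proof.** *Step 1: necessity.* Let $K$ be induced and $\Phi$ contractive for $g$. Given $u^1,\dots,u^q$ in the RKHS of $K$, let $f^1,\dots,f^q$ be their extensions of least energy, and put $\tilde f^k:=\sum_l\Phi_{kl}f^l$. Then $\tilde f^k(x)\in E(x)$. Moreover, for all $i,j,x$,
$$\sum_k\|\tilde f^k_j\|^2\le\sum_l\|f^l_j\|^2,\qquad\sum_k\big(a_i(x)'\tilde f^k(x)\big)^2\le\sum_l\big(a_i(x)'f^l(x)\big)^2.$$
Thus $\sum_kJ(\tilde f^k)\le\sum_l\|u^l\|_K^2$, so $\Phi$ is contractive for $K$. Positivity of (2) passes to limits on finite sets.

*Step 2: reduction to finitely many points.* Let $K$ pass the test and fix $F$. Since $K+\varepsilon gI_r$ also passes it, we may assume that $K_F$ is invertible. Let $U:=(\mathbb R^r)^F$, with squared norm $v'K_F^{-1}v$, and $M:=\dim U$. For finite $Y\supseteq F$, let $H_Y:=\mathbb R^Y$, with squared norm $v'G_Y^{-1}v$.

Consider the complex $M\times M$ functions on $Y$ that act as contractions on the complexification of $H_Y^M$. Let $c_Y\ge1$ be the largest norm with which such a function, restricted to $F$, acts on the complexification of $U^M$. We claim that $\inf_Yc_Y=1$.

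Suppose instead that $c_Y\ge c>1$ for all $Y$. Separating real and imaginary parts gives real $2M\times2M$ functions $\Phi_Y$ that are contractive on $H_Y^{2M}$ and have norm at least $c$ on $U^{2M}$. Extend them by zero outside $Y$. They are bounded by $1$ pointwise, so by Tychonoff's theorem the net $(\Phi_Y)$ has a pointwise cluster point $\Phi$. This function is contractive for $g$ and has norm at least $c$ on $U^{2M}$, contrary to the hypothesis.

*Step 3: construction of the constraints.* Fix $Y$ and write $c=c_Y$. Apply Lemma 10 to the map that sends multiplication by $\varphi$ on the complexified $H_Y$ to multiplication by $\varphi|_F$ on the complexified $U$. Restrict the resulting $V$ to real vectors and take the real part of $W$. This gives an integer $N$ and real operators $V:U\to H_Y^N$ and $W:H_Y^N\to U$, of norm at most $\sqrt c$, such that
$$W(\varphi\,Vv)=\varphi|_F\,v\qquad(\varphi\in\mathbb R^Y,\ v\in U).\tag{3}$$

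Let $\mathcal M$ be the span of the functions $\varphi\,Vv$. It is invariant under multiplication by indicators of points. Hence
$$\mathcal M=\{h:h(x)\in E_0(x)\text{ for all }x\in Y\}$$
for suitable subspaces $E_0(x)\subseteq\mathbb R^N$. By (3), $W(\varphi h)=\varphi|_F\,Wh$ for $h\in\mathcal M$. Taking indicators again, we get linear maps $B(x)$ with $(Wh)(x)=B(x)h(x)$ for $h\in\mathcal M$ and $x\in F$. Since $Vv\in\mathcal M$ and $WVv=v$,
$$c^{-1}\,v'K_F^{-1}v\le\min\{\|h\|^2:h\in\mathcal M,\ Wh=v\}\le c\,v'K_F^{-1}v.\tag{4}$$

Take $N$ auxiliary tasks $h$ of weight $1$ and $r$ visible tasks $u$ of weight $\gamma$. Impose $h(x)\in E_0(x)$ on $Y$ and $u(x)=B(x)h(x)$ on $F$. The least energy given $u|_F=v$ is the middle term of (4) plus $\gamma\,v'(G_F^{-1}\otimes I_r)v$. Letting $\gamma\to0$ and $c\to1$ completes the proof. ■

### 3.2 Plain kernels that yield every kernel

**Corollary 5** *The following are equivalent.*

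*(i) Every positive semi-definite matrix-valued kernel is attainable.*

*(ii) Every function $\varphi$ with $\varphi H\subseteq H$ is constant.*

*(iii) Every continuous positive semi-definite matrix-valued kernel is a locally uniform limit of induced kernels.*

*If $\hat g(\xi)=s(|\xi|)$ with $s$ non-increasing, they are also equivalent to*

*(iv) $\inf_{t\ge0}s(t+1)/s(t)=0$.*

*In particular, they hold for the Gaussian and fail for every finite-order operator.*

**Proof.** Under (ii), every function contractive for $g$ is a constant contraction, so Theorem 4 gives (i). Under (i) or (iii), the kernel $K\equiv1$ is attainable. A multiplier $\varphi$ is a bounded operator by the closed graph theorem, so we may scale it to be contractive. Then $1-\varphi(x)\varphi(y)$ is positive semi-definite. Its $2\times2$ principal minors equal $-(\varphi(x)-\varphi(y))^2$, which gives (ii).

We show that (i) implies (iii). Fix a compact set $S$, and let $e_x:H^r\to\mathbb R^r$ be evaluation at $x$. By Dini's theorem, the expansion of a continuous kernel in an orthonormal basis of its RKHS converges uniformly on $S\times S$. Since $H$ is dense in $C(S)$, it suffices to approximate kernels $e_xTe_y^*$ with $T$ bounded and positive on $H^r$. Adding $\varepsilon I$, we may take $T$ invertible.

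Choose $0<\gamma<1/\|T\|$ and put $A:=T^{-1}-\gamma I$. Let $P_F$ be the orthogonal projection onto the span of the ranges of $e_x^*$, $x\in F$. As $F$ increases to a dense set, $(\gamma I+P_FAP_F)^{-1}\to T$ strongly. The corresponding kernels converge uniformly on $S\times S$, because $\{e_y^*:y\in S\}$ is compact.

For fixed $F$, the form $\langle u,P_FAP_Fu\rangle$ is a positive definite form in $u|_F$. By (i), its matrix is a limit of inverse Gram matrices $K_\nu^{-1}$ of machines. Make all the tasks of such a machine auxiliary. Add visible tasks $u$ of weight $\gamma$, constrained to equal the former visible tasks on $F$. The induced squared norm is $\gamma\|u\|^2+(u|_F)'K_\nu^{-1}(u|_F)$. The associated operators converge in norm to $\gamma I+P_FAP_F$, which proves (iii).

If (iv) fails, then translating $\xi$ by a unit vector changes $\hat g$ by a bounded factor, so $\cos x_1$ is a multiplier. Conversely, let $\varphi$ be a non-constant multiplier. It is bounded and continuous, so the support of the distribution $\hat\varphi$ contains a point $ae$, with $a>0$ and $|e|=1$. Choose $\psi$ with $\hat\psi$ smooth, supported in $|\xi|<a/4$, and $(\hat\varphi*\hat\psi)(ae)\ne0$. For $\psi_t:=e^{\iota te\cdot x}\psi$ and $t\ge0$, in the complexification of $H$,
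$$\|\psi_t\|^2\le\frac{C}{s(t+a/4)},\qquad\|\varphi\psi_t\|^2\ge\frac{c}{s(t+3a/4)},$$
with $c,C>0$ independent of $t$. So $s(t+3a/4)/s(t+a/4)$ is bounded away from zero. By iteration and monotonicity, (iv) fails. ■

## 4. Case studies

### 4.1 The Gaussian kernel: the number of tasks

The compactness argument in Theorem 4 gives no bound on the number of tasks. For the Gaussian this number can be found exactly.

**Theorem 6** [NUMBER OF TASKS] *Let $g$ be Gaussian and let $F=\{x_1,\dots,x_m\}$ consist of $m\ge2$ points.*

*(i) Let $d=1$ and $r=1$. The Gram matrices on $F$ of machines with $n$ tasks in total are dense in the positive semi-definite cone if and only if $n\ge\lfloor m/2\rfloor$.*

*(ii) Let $d\ge2$. For every $r$, they are dense already with $n=r$. For $r=1$, it suffices to use the energies*
$$J(f)=\gamma\|f\|^2+\int f^2\,d\beta,\tag{5}$$
*where $\beta$ can be required either to have finite support or to have a smooth, compactly supported density.*

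Thus, with a fixed length scale but free amplitude, design, and noise variances, the posterior covariance matrices of a Gaussian-kernel process are dense when $d\ge2$. On the line this fails for every set of four or more points.

**Proof.** We may take $g(x)=e^{-|x|^2/2}$. The constructions use Lemma 12, by which suitably placed zeros make a task on a line behave like a freely chosen polynomial of prescribed degree. The word *selects* is defined before Lemma 11.

*(i), necessity.* Let $n<\lfloor m/2\rfloor$. Let $V\subset\mathbb C^m$ consist of the vectors with $v_{2j-1}=v_{2j}$ for $j\le\lfloor m/2\rfloor$, and with $v_m=0$ if $m$ is odd. Suppose that Gram matrices $K_\nu$ of $n$-task machines converge to the orthogonal projector onto $V$, which is a real matrix.

We complexify the energy spaces. For $c\in V$, the combination of kernel sections with coefficients $c$ is a function $f$, linear in $c$, such that
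$$f_1|_F=K_\nu c,\qquad J(f)=c^*K_\nu c.$$
Its $n$ components are entire. Since $\dim V>n$, there is a unit vector $c_\nu\in V$ for which $f(\iota)=0$.

The function $\tilde f(x):=f(x)/(x-\iota)$ satisfies the same hard constraints. By (11) and $|x-\iota|\ge1$ on $\mathbb R$, we have $J(\tilde f)\le CJ(f)$, with $C$ independent of the machine. For $w\perp V$ it follows that
$$\big|w^*(\tilde f_1|_F)\big|^2\le(w^*K_\nu w)\,J(\tilde f)\to0.$$
So a limit point $c$ of $(c_\nu)$ is a unit vector in $V$ with $(c_i/(x_i-\iota))_i\in V$. Since $x_{2j-1}\ne x_{2j}$, this forces $c=0$, a contradiction.

*(i), sufficiency.* Unused tasks can always be added, so let $n=\lfloor m/2\rfloor$. It suffices to approximate $W^{-1}$ for a dense set of positive definite matrices $W$. Put $X:=\operatorname{diag}(x_i)$. By the normal form of antisymmetric matrices,
$$WX-XW=RB'-BR',\qquad R,B\in\mathbb R^{m\times n}.\tag{6}$$
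Perturb $B$ so that its rows $b_i'$ have nonzero first entries $b_{i1}$. Since $(WX-XW)_{ij}=W_{ij}(x_j-x_i)$, a small symmetric change of $W$ restores (6).

By (6), the matrix $S_\tau:=WX-RB'+\tau BB'$ is symmetric. The polynomial $\tau\mapsto\det(S_\tau-x_iW)$ does not vanish at $\tau=\iota$. Indeed, for a null vector $v$, the imaginary part of $v^*(S_\iota-x_iW)v=0$ gives $B'v=0$. Then $(X-x_i)v=0$, and $b_i\ne0$ gives $v=0$.

Fix a real $\tau$ at which none of these $m$ polynomials vanishes. Simultaneous diagonalization gives $W=\Lambda'\Lambda$ and $S_\tau=\Lambda'\operatorname{diag}(s_l)\Lambda$, with every $s_l\in\mathbb R\setminus F$. From $S_\tau-WX=(\tau B-R)B'$ we obtain vectors $a_l\in\mathbb R^n$ such that
$$\Lambda_{li}=\frac{a_l'b_i}{s_l-x_i}.$$
Let $\Omega(t):=\prod_i(t-x_i)$, with derivative $\dot\Omega$. The $\mathbb R^n$-valued polynomials of degree less than $m$ whose value at each $x_i$ lies in $\mathbb Rb_i$ are
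$$q_u(t)=\Omega(t)\sum_i\frac{u_ib_i}{t-x_i},\qquad u\in\mathbb R^m.$$
They satisfy $q_u(x_i)=\dot\Omega(x_i)u_ib_i$ and $a_l'q_u(s_l)=\Omega(s_l)(\Lambda u)_l$.

Apply Lemma 12 to each task, with $D=m-1$. The marked points are the $x_i$, with factors $1/(\dot\Omega(x_i)b_{i1})$, and the distinct $s_l$, with factors $1/\Omega(s_l)$. Add the hard constraints $f(x_i)\in\mathbb Rb_i$ and the penalty $\sum_l(a_l'f(s_l))^2$. By Lemma 11 (i), the regularization term selects a space of marked values parametrized by $u$. On this space $f_1(x_i)=u_i$, and the penalty equals $|\Lambda u|^2=u'Wu$. By (1) and Lemma 11 (ii), the Gram matrices tend to $W^{-1}$.

*(ii).* The idea is to let different lines play the role of different tasks. First let $r=1$. It suffices to approximate $(\Lambda'\Lambda)^{-1}$ when $\Lambda$ is invertible and has no zero entry.

For $d=2$, choose axes so that the $x_i$ have distinct ordinates. Draw the horizontal line through each $x_i$, and $m$ vertical lines that miss $F$. Let $y_{li}$ be the crossing of the $l$-th vertical line with the $i$-th horizontal line. Choose one further point $z_l$ on each vertical line. To each line we assign a subspace of values $v$ at its marked points:

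- on the $i$-th horizontal line, $v(x_i)=v(y_{1i})=\dots=v(y_{mi})$;
- on the $l$-th vertical line, $v(z_l)=\sum_i\Lambda_{li}v(y_{li})$.

Both subspaces have the form required by Lemma 12. For the first, take $D=0$. For the second, take $D=m-1$. The values of polynomials of degree less than $m$ at $m+1$ points form a hyperplane whose normal has no zero entry, and suitable factors turn it into the required hyperplane.

For $d\ge3$, take a two-dimensional plane that misses $F$. Choose points $\tilde x_i$ in it successively, so that the line through $x_i$ and $\tilde x_i$ avoids the earlier such lines and the other points of $F$. Each choice has to avoid only finitely many lines and points of the plane. Build the above grid for the $\tilde x_i$. Add the connecting lines, with the subspaces $v(x_i)=v(\tilde x_i)$.

In both cases no three lines are concurrent, and every intersection is marked. Apply Lemma 12 to each line $\ell$, with common $\delta$ and $\gamma$, obtaining sets $Z_\ell$ and forms $Q_\ell$. Impose $f=0$ on $\bigcup_\ell Z_\ell$. By Lemma 13, the least value of $\gamma\|f\|^2$ given the marked values $v$ lies within constant factors of $\sum_\ell Q_\ell(v|_\ell)$. The constants depend only on the lines.

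By Lemma 11 (i), the regularization term therefore selects the space on which all the assigned relations hold. This space is parametrized by $u=v|_F$, and on it the penalty $\sum_lf(z_l)^2$ equals $|\Lambda u|^2$. With this penalty, (1) and Lemma 11 (ii) show that the Gram matrices tend to $(\Lambda'\Lambda)^{-1}$.

To obtain (5), replace the hard zeros by point masses whose weights tend to infinity. The point masses can then be replaced by narrow smooth bumps, since $x\mapsto e_x$ is norm continuous.

Finally, let $r>1$. Choose distinct points $x_{ij}$, $j\le r$, with $x_{i1}=x_i$. By the scalar case, equip task $1$ with an energy (5) whose Gram matrix on the points $x_{ij}$ is close to the target. Equip each task $j>1$ with an energy (5) whose least value, given the values $v$ at the points $x_i$ and $x_{ij}$, is within a factor $2$ of
$$\delta^{-1}\sum_i\big(v(x_i)-v(x_{ij})\big)^2+\delta|v|^2.$$
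Impose $f_1(x_{ij})=f_j(x_{ij})$. These forms select the relations $f_j(x_i)=f_1(x_{ij})$, and Lemma 11 concludes the proof. ■

### 4.2 Finite-order operators: the range of a constraint

When there are non-constant multipliers, Theorem 4 limits the distance over which constraints can create correlation. For any plain kernel as in Section 2, define
$$\eta^\star:=\max\{\eta\ge0:\ \cosh(\eta x_1)\,g(x)\text{ is a positive definite function}\}.$$
The set contains $0$ and is closed. It is bounded because its elements satisfy $\cosh(\eta x_1)|g(x)|\le g(0)$. We write $T_a:=\{\zeta\in\mathbb C^d:|\operatorname{Im}\zeta|<a\}$.

**Theorem 7** [OPTIMAL RATE OF DECAY]

*(i) Every attainable scalar kernel satisfies*
$$|K(x,y)|\le\frac{\sqrt{K(x,x)K(y,y)}}{\cosh(\eta^\star|x-y|)}.$$

*(ii) Let $a>\eta^\star$. For some $\xi\in\mathbb R^d$, the machine with two tasks of weight $1$, visible task $f_1$, and the single hard constraint*
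$$\forall x:\quad\sin(\xi\cdot x)f_1(x)-\cos(\xi\cdot x)f_2(x)=0\tag{7}$$
*satisfies no bound of the form $|K(x,y)|\le Ce^{-a|x-y|}\sqrt{K(x,x)K(y,y)}$.*

**Proof.** (i) For a unit vector $e$, let $\varphi(x):=\tanh(\eta^\star e\cdot x)$. Then
$$1-\varphi(x)\varphi(y)=\frac{\cosh(\eta^\star e\cdot(x-y))}{\cosh(\eta^\star e\cdot x)\cosh(\eta^\star e\cdot y)}.$$
So $\varphi$ is contractive for $g$. By Theorem 4, $\cosh(\eta^\star e\cdot(x-y))K(x,y)$ is positive semi-definite. Take $e$ parallel to $x-y$ and consider a $2\times2$ minor.

(ii) The solutions of (7) are given by $f_1+\iota f_2=he^{\iota\xi\cdot x}$ with $h$ real. Since $|\hat h|$ is even, their energy is the squared norm of $h$ in the RKHS of $k_\xi(x-y)$, where
$$\hat k_\xi(\zeta)\,\big(\hat g(\zeta+\xi)+\hat g(\zeta-\xi)\big)=2\,\hat g(\zeta+\xi)\,\hat g(\zeta-\xi).\tag{8}$$
Hence $K(x,y)=\cos(\xi\cdot x)\cos(\xi\cdot y)\,k_\xi(x-y)$.

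Suppose that, for some $a>0$, the bound holds for every $\xi$, with $C$ depending on $\xi$. Taking $y=0$ and using continuity, we get $k_\xi(x)=O(e^{-a|x|})$. This includes $k_0=g$. So $\hat g$ and $\hat k_\xi$ are holomorphic on $T_a$, and (8) persists there. At $\zeta=\iota\eta$ it reads
$$\hat k_\xi(\iota\eta)\,\operatorname{Re}\hat g(\xi+\iota\eta)=|\hat g(\xi+\iota\eta)|^2.$$
Thus $\hat g(T_a)$ contains no nonzero purely imaginary number. This set is open by the open mapping theorem, so it does not contain $0$ either. It is connected and contains $\hat g(0)>0$, so $\operatorname{Re}\hat g>0$ on $T_a$.

For $|\eta|<a$, the function $\operatorname{Re}\hat g(\cdot+\iota\eta)$ is the Fourier transform of the continuous integrable function $\cosh(\eta\cdot x)g(x)$. The latter is therefore positive definite, and $a\le\eta^\star$. ■

Section 3.6 of Gnecco et al. (2015) approximates the Gaussian by the plain kernels of the truncated operators
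$$L_{(k)}:=\sum_{\kappa=0}^k\frac{\sigma^{2\kappa}}{\kappa!\,2^\kappa}(-\Delta)^\kappa.$$
The next result shows how the restriction on the range disappears along this approximation.

**Corollary 8** *For a finite-order operator with symbol $p$, the rate $\eta^\star$ is positive, and it is the largest $a$ such that $\operatorname{Re}p>0$ on $T_a$. In particular:*

*(i) for $L=(1-\sigma^2\Delta)^k$, one has $\eta^\star=\sigma^{-1}\sin(\pi/2k)$;*

*(ii) for $L=L_{(k)}$, one has $\eta^\star\sim\pi/(\sigma\sqrt{8k})$ as $k\to\infty$.*

**Proof.** If $\operatorname{Re}p>0$ on $T_a$, a shift of the contour gives $g(x)=O(e^{-b|x|})$ for all $b<a$. The last paragraph of the previous proof then gives $a\le\eta^\star$. Some $a>0$ has this property, since $|p(\xi+\iota\eta)-p(\xi)|\le C|\eta|\,p(\xi)$ for $|\eta|\le1$. Conversely, by Theorem 7 (i), the proof of Theorem 7 (ii) applies with $a=\eta^\star$. It gives $\operatorname{Re}p>0$ on $T_{\eta^\star}$.

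By scaling, let $\sigma=1$, and write $\zeta=\xi+\iota\eta$.

(i) For $|\eta|<1$, as $\xi$ varies, the argument of
$$1+\zeta\cdot\zeta=1-|\eta|^2+|\xi|^2+2\iota\,\xi\cdot\eta$$
fills $[-\arcsin|\eta|,\arcsin|\eta|]$. So the condition on $\eta$ is $k\arcsin|\eta|<\pi/2$. For $|\eta|=1$ we have $p(\iota\eta)=0$.

(ii) Put $z:=\zeta\cdot\zeta/2=Re^{\iota\theta}$, with $|\theta|\le\pi$. Then $|z|-\operatorname{Re}z\le|\eta|^2$, with equality when $\zeta$ is a complex multiple of a real vector. Hence, for $a=c/\sqrt{2k}$, the image of $T_a$ is the region
$$2\sqrt{kR}\,|\sin(\theta/2)|<c.$$
The real part of $p=\sum_{\kappa\le k}z^\kappa/\kappa!$ has the sign of $\mathbb E\cos(\theta N)$, where $N$ is a Poisson variable of mean $R$ conditioned on $N\le k$.

Let $c<\pi/2$. If $R\le1/2$, then $|p-1|<1$. If $R\ge1/2$, then $|\theta|\le(c+o(1))/\sqrt{kR}$, uniformly as $k\to\infty$. Moreover,
$$\mathbb P\big(N>(1+\varepsilon)\sqrt{kR}\big)\le\frac1{\varepsilon^2k}.$$
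Indeed, the event is empty if $R\ge k$. If $R<k$, apply Chebyshev's inequality to the unconditioned variable, which is stochastically larger. Choosing $(1+\varepsilon)c<\pi/2$, we get $\operatorname{Re}p>0$ on $T_a$ for large $k$.

If $\pi/2<c<\pi$, take $R=k$ and $\theta=c/k$. Then $N/k\to1$ in probability, so $\mathbb E\cos(\theta N)\to\cos c<0$. ■

The plain Matérn kernel decays at the exponential rate $1/\sigma$. So the largest factor by which linear constraints can lengthen its range is $1/\sin(\pi/2k)$.

The upper bound has a counterpart for nonlinear convex constraints, including unilateral ones.

**Proposition 9** [CONVEX CONSTRAINTS] *Let the sets $C(x)\subseteq\mathbb R^n$ be convex, and let $\psi\ge0$ be Borel and convex in its second argument. Consider the minimization over $H^n$ of*
$$\gamma\|f\|^2+\int\psi(x,f(x))\,d\beta(x)+|f(y)-b|^2\quad\text{subject to }f(x)\in C(x)\text{ for all }x.$$
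*If $f$ and $\tilde f$ are minimizers, with finite objective, for the targets $b$ and $\tilde b$, then*
$$|\tilde f(x)-f(x)|\le\sqrt{g(0)/\gamma}\;e^{-\eta^\star|x-y|}\,|\tilde b-b|.$$

**Proof.** Put $w:=\tilde f-f$. Choose a unit vector $e$ with $e\cdot(x-y)=|x-y|$, and let
$$\chi(z):=\tfrac12\big(1+\tanh(\eta^\star e\cdot(z-x))\big).$$
As $2\chi-1$ is contractive for $g$, we have $\|\chi w\|^2\le\langle w,\chi w\rangle$. For $0<t<1$, the functions $f+t\chi w$ and $\tilde f-t\chi w$ are admissible. By convexity, the sum of their integral penalties is at most that of $f$ and $\tilde f$. Adding the two optimality inequalities, dividing by $t$, and letting $t\to0$, we get
$$\gamma\langle w,\chi w\rangle\le\chi(y)\,w(y)'\big(\tilde b-b-w(y)\big)\le\tfrac14e^{-2\eta^\star|x-y|}|\tilde b-b|^2.$$
Finally, $\tfrac14|w(x)|^2=|(\chi w)(x)|^2\le g(0)\|\chi w\|^2$. ■

## 5. Conclusions and open issues

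With auxiliary tasks and free weights, the contractive matrix multipliers of the plain kernel are the only obstruction to replacing kernel design by linear constraints. For the Gaussian there is no obstruction, and the number of tasks needed depends sharply on whether the input space is a line.

Three issues remain open. First, the construction in Theorem 6 uses extremely small weights and many constraint points, and we have not determined how these must depend on the accuracy. Second, the locally uniform approximation of Corollary 5 uses auxiliary tasks. We do not know whether the energies (5) alone achieve it when $d\ge2$. Third, for Matérn operators it would be useful to reduce the test of Theorem 4 to an explicit family of multipliers.

## Appendix A. Technical lemmas

The first lemma is known. It combines Smith's lemma, Wittstock's extension theorem, and the factorization theorem for completely bounded maps (Paulsen (2002), Proposition 8.11 and Theorems 8.2 and 8.4). Every nondegenerate $*$-representation of a full matrix algebra is a multiple of the identity representation, and finite multiplicity suffices here because $U$ is finite-dimensional.

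**Lemma 10** *Let $H_0$ and $U$ be finite-dimensional complex Hilbert spaces, $M=\dim U$, and $\pi$ a linear map from a space $\mathcal A$ of operators on $H_0$ to the operators on $U$. Let $c$ be the norm of the entrywise action of $\pi$ on $M\times M$ matrices over $\mathcal A$. Then there are an integer $N$ and operators $V:U\to H_0^N$ and $W:H_0^N\to U$, of norm at most $\sqrt c$, such that $\pi(A)=W(A\oplus\dots\oplus A)V$ for all $A\in\mathcal A$.*

We say that non-negative quadratic forms $Q_\delta$, $\delta>0$, on a Euclidean space *select* a subspace $V$ if, for some $C$ independent of $\delta$,
$$Q_\delta(v)\le C\delta|v|^2\ \text{ for }v\in V,\qquad\operatorname{dist}(v,V)^2\le C\delta\,Q_\delta(v)\ \text{ for all }v.\tag{9}$$

**Lemma 11** *(i) Let $Q^i_\delta$ select $V_i$ for finitely many $i$, and let $R_i$ be linear maps defined on a common Euclidean space. Every family within constant factors of $\sum_iQ^i_\delta(R_iv)$ selects $V:=\{v:R_iv\in V_i\text{ for all }i\}$.*

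*(ii) Let $Q_\delta$ select $V$, and let $\Pi$ be a non-negative quadratic form that is positive definite on $V$. For every linear functional $\lambda$,*
$$\lim_{\delta\to0}\,\sup_v\{2\lambda(v)-\Pi(v)-Q_\delta(v)\}=\sup_{v\in V}\{2\lambda(v)-\Pi(v)\}.$$

**Proof.** (i) The quadratic forms $\operatorname{dist}(v,V)^2$ and $\sum_i\operatorname{dist}(R_iv,V_i)^2$ have the same null space, so they are comparable.

(ii) Testing with $v\in V$ gives the lower bound. For small $\delta$, the form $\Pi+Q_\delta$ dominates the positive definite form $\Pi+\operatorname{dist}(\cdot,V)^2$. So the maximizers and their values of $Q_\delta$ are bounded. By (9), their limit points lie in $V$, which gives the upper bound. ■

From now on $g(x)=e^{-|x|^2/2}$. Then (Steinwart et al. (2006)) $H$ consists of the functions
$$f(x)=e^{-|x|^2/2}\sum_\alpha c_\alpha x^\alpha,\qquad\|f\|^2=\sum_\alpha\alpha!\,|c_\alpha|^2<\infty.\tag{10}$$
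For $d=1$, also with complex coefficients, the squared norm equals $\pi^{-1}\int_{\mathbb C}|\sum_jc_jz^j|^2e^{-|z|^2}dA(z)$. It follows that, for $z_0\in\mathbb C$,
$$f(z_0)=0\quad\Longrightarrow\quad\|f/(\cdot-z_0)\|\le C(z_0)\|f\|.\tag{11}$$
Indeed, division does not increase the integrand where $|z-z_0|\ge1$. On the remaining disc, use the maximum principle and the boundedness of evaluations on its boundary.

**Lemma 12** *Let $d=1$. Fix distinct real marked points $t_1,\dots,t_s$, nonzero real factors $c_1,\dots,c_s$, and an integer $D\ge0$. Put*
$$V:=\{(c_iq(t_i))_{i=1}^s:\ q\text{ a real polynomial of degree at most }D\}.$$
*For every $\delta>0$ and all sufficiently small $\gamma>0$, there is a finite set $Z\subset\mathbb R$, containing no marked point, such that*
$$Q(v):=\min\{\gamma\|f\|^2:\ f|_Z=0,\ f(t_i)=v_i\text{ for all }i\}$$
*satisfies (9) with $C=1$.*

**Proof.** Translate so that no $t_i$ is $0$, and let $R:=2+\max_i|t_i|$. For an integer $N\ge2R^2$, put
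$$b(t):=t^Ne^{-t^2/2},\qquad\lambda:=\big(\gamma\,N!\,N^{s+D+1/2}\big)^{1/2}.$$
Let $P$ be the monic polynomial of degree $s$ with $P(t_i)=\lambda c_i/b(t_i)$. For fixed $N$, we have $P\to\prod_i(t-t_i)$ as $\gamma\to0$. So, for small $\gamma$, the roots of $P$ are real, simple, nonzero, and of modulus at most $R-1$. None of them is marked. The constants $C_1,C_2,C_3$ below are independent of $N$ and of such $\gamma$.

At first, define $Q$ by requiring $f$ to vanish at the roots of $P$ and to order $N$ at $0$. Then $f=\lambda^{-1}bPq$ with $q$ entire, and $f(t_i)=c_iq(t_i)$. By (10), denoting Taylor coefficients by subscripts,
$$\gamma\|f\|^2=\sum_{j\ge0}w_j(Pq)_j^2,\qquad w_j:=\frac{(N+j)!}{N!\,N^{s+D+1/2}}.$$
For $j\le s+D$ we have $w_j=O(N^{-1/2})$. Taking $q$ of degree at most $D$ gives $Q(v)\le C_1N^{-1/2}|v|^2$ on $V$.

For $j>s+D$ we have $w_j\ge N^{j-s-D-1/2}$. For general $q$, write $Pq=A+B$, where $A$ is the Taylor polynomial of degree $s+D$. By the Cauchy–Schwarz inequality,
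$$\max_{|z|=R}|B(z)|^2\le\gamma\|f\|^2\sum_{j>s+D}\frac{R^{2j}}{w_j}\le C_2N^{-1/2}\gamma\|f\|^2.$$
Cauchy's formula gives
$$q(t)=\frac1{2\pi\iota}\oint_{|z|=R}\frac{A(z)+B(z)}{P(z)(z-t)}\,dz\qquad(|t|<R).$$
The contribution of $A$ is the polynomial quotient of $A$ by $P$, which has degree at most $D$. Since $|P|\ge1$ on the circle, the contribution of $B$ at each $t_i$ is at most $R\max_{|z|=R}|B|$. Hence $\operatorname{dist}(v,V)^2\le C_3N^{-1/2}Q(v)$.

Fix $N$ with $2\max(C_1,C_3)N^{-1/2}\le\delta$, and then any small $\gamma$. Finally, replace the zero of order $N$ by $N$ distinct points near $0$. As these points tend to $0$, their divided differences converge in the dual of $H$ to multiples of the derivatives at $0$. Those derivatives and the evaluations at the roots and marked points are linearly independent. So, for points close enough to $0$, the positive definite form $Q$ changes by a factor between $1/2$ and $2$. ■

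For a line $\ell\subset\mathbb R^d$, let $H(\ell)$ be the one-dimensional Gaussian space in arc length. The restriction map from $H$ to $H(\ell)$ is a contraction.

**Lemma 13** *Let $\ell_1,\dots,\ell_p$ be distinct lines in $\mathbb R^d$, no three of them concurrent. There is a constant $C$ such that any functions $\psi_i\in H(\ell_i)$ that agree at the intersection points have a common extension $f\in H$ with $\|f\|^2\le C\sum_i\|\psi_i\|^2$.*

**Proof.** The compatible families form a closed subspace of $\bigoplus_iH(\ell_i)$. By the open mapping theorem, it suffices to show that each has an extension. Subtract an element of $H$ that takes the given values at the intersection points. By linearity, we may then assume that only $\psi_1$ is nonzero.

Choose orthogonal coordinates $(t,y)\in\mathbb R\times\mathbb R^{d-1}$ with $\ell_1=\{y=0\}$. The function $\psi_1$ vanishes at the points $t_1,\dots,t_s$ where $\ell_1$ meets other lines, and each of these points belongs to exactly one other line.

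For $j>1$, choose an affine function $A_j$ that vanishes on $\ell_j$. We require its restriction to $\ell_1$ to be $t-t_\nu$ if the lines meet at $t_\nu$, and $1$ if they are disjoint. Then
$$\prod_{j>1}A_j(t,y)=\sum_\alpha y^\alpha P_\alpha(t),\qquad P_0(t)=\prod_\nu(t-t_\nu),\qquad\deg P_\alpha\le s.$$
By partial fractions and (11), each function $P_\alpha\psi_1/P_0$ belongs to $H(\ell_1)$. By (10),
$$f(t,y):=e^{-|y|^2/2}\,\frac{\psi_1(t)}{P_0(t)}\prod_{j>1}A_j(t,y)$$
belongs to $H$. It equals $\psi_1$ on $\ell_1$ and vanishes on the other lines. ■
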